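# Performance Versus Stability Margins in Symbiotic Control: A Sharp 6 dB Threshold for Monotone Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear symbiotic controllers pay for disturbance rejection with delay margin. We determine when this price is unavoidable. We consider linear systems with measured state and matched disturbances of unknown size, and we allow every deterministic causal controller that holds its output for a period $\Delta$. The loop must stay bounded for all time-invariant actuators whose step responses rise monotonically, within time $\tau$, to a gain between $1$ and $\kappa$. For $1\le\kappa\le4$, $\Delta\le\tau$, and $\tau$ below a plant-dependent constant, we prove that the least peak disturbance-to-error gain with ideal actuators is, up to plant-dependent factors, the positive root $\Gamma$ of
$$\Gamma/\tau-\Delta/\Gamma=\kappa-2 .$$
Hence fast sampling and learning can remove the tradeoff if and only if $\kappa\le2$, an upward gain margin of 6 dB. The upper bound is attained by an explicit controller that learns its fixed-gain parameter by probing. For $\kappa<2$, this controller needs no bound on the disturbance or the lag, and its gain has the optimal worst-case order at every sufficiently small lag. The constants are large and have not been optimized.

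## I. Introduction

A feedback loop can suppress a matched disturbance by using high gain or by learning. High gain gives predictable errors but tolerates little actuator lag. Learning needs less prior information, but it can be destabilized by unmodeled dynamics [1]. Symbiotic control [2] combines the two, with the aim of obtaining predictable errors without known uncertainty bounds.

Yildirim, Yucelen, and Hrynuk [3] observed that the gain and delay margins of this architecture shrink as its fixed-gain parameter grows. They added a low-pass filter, proved stability, and explored numerically how the filter trades performance against margins. Behind their tuning problem lies a more basic question. Is the tradeoff a property of the architecture, or does it bind every controller, however well it learns?

Earlier work addresses parts of this question. For linear time-invariant (LTI) controllers, the achievable delay margin is bounded from above in [4] and from below in [5]. Time-varying controllers can provide any prescribed gain and delay margins [6], [7]. The $\mathcal L_1$ architecture keeps a positive delay margin under fast adaptation for a fixed filter [8], and [9] attains an assignable asymptotic error without uncertainty bounds when the actuator is ideal. Robustness of adaptive loops in the gap metric is studied in [10], [11]. For parametric uncertainty, [12] shows that adaptation can approach known-system performance in an idealized setting, [13] gives $\ell_2$-gain bounds for finite model sets, and [14] finds an exact minimax value for a scalar system. A threshold valid for all feedback laws appears in [15] for uncertain nonlinearities. To our knowledge, the best disturbance rejection compatible with prescribed gain and lag margins has not been determined over all causal controllers.

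This paper determines it, up to plant-dependent factors, for the systems of [3] and the peak-to-peak gain. Margins are taken with respect to time-invariant actuators whose step responses rise monotonically, within time $\tau$, to a gain in $[1,\kappa]$. For deterministic controllers with hold period $\Delta\le\tau$, with $\kappa\le4$ and $\tau$ small relative to the plant, the optimal nominal gain has order
$$
\begin{cases}
\Delta/(2-\kappa), & \kappa\le 2-\sqrt{\Delta/\tau},\\
\sqrt{\Delta\tau}, & |\kappa-2|\le\sqrt{\Delta/\tau},\\
(\kappa-2)\tau, & \kappa\ge 2+\sqrt{\Delta/\tau}.
\end{cases}
$$
Thus a lag margin costs nothing below 6 dB and has a proportional cost above it. In contrast, every single-input LTI design, including that of [3], has gain at least of order $\tau$, even for $\kappa=1$. The actuator class matters: if only pure delays and gains in $[1,4]$ must be tolerated, our controller removes the tradeoff throughout that range.

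The number two has a simple origin. A probe can confirm that the actuator quickly delivers one unit of gain. If the total gain is below two, whatever arrives later is weaker than what has been confirmed, so fast feedback is safe. If the total can exceed two, the late part can dominate and create right-half-plane zeros. A controller committed to good nominal performance must then treat the late response as a disturbance and cancel it, which excites these zeros. The main difficulty is to perform the confirmation when the lag and the disturbance size are both unknown and earlier probes are still arriving.

Our construction draws on test-based automatic tuning [16], gain switching triggered by error thresholds [17], and the integral sliding variable [18], which also underlies [2], [3]. The converse uses the familiar device of interpreting one trajectory in two ways.

## II. Mathematical Preliminaries

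We write $|\cdot|$ for the maximum norm of a vector and the induced norm of a matrix. For a signal $f$, $\|f\|$ is the essential supremum of $|f|$, and $\|f\|_t$ is the same quantity up to time $t$. Signals vanish at negative times unless stated otherwise. We use $*$ for convolution, $\delta_h$ for the unit mass at $h$, $\imath$ for the imaginary unit, $\mathbf e_1$ for the first coordinate vector, and $(\cdot)_+$ for the positive part.

Consider the system of [3] with actuators included,
$$\dot x=Ax+B(v+d),\qquad x(0)=x_0,\qquad v=\mu*u. \tag{1}$$
Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$ is the command, and $d$ is a measurable, locally bounded disturbance. The pair $(A,B)$ is known and stabilizable, and $B$ has full column rank. Let $B_{\rm i}\triangleq(B^{\rm T}B)^{-1}B^{\rm T}$.

The convolution in (1) acts channel by channel, and different channels may have different actuators. A *monotone actuator* is a finite nonnegative measure on $[0,\infty)$. Its *gain* is its total mass. The class $\mathcal A(\kappa,\tau)$ consists of the monotone actuators supported on $[0,\tau]$ with gain in $[1,\kappa]$. It contains the pure gain-delay actuators $g\delta_h$ with $1\le g\le\kappa$ and $h\le\tau$. The *ideal* actuator is $\delta_0$.

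As in [3], let $u_{\rm n}=-K_1x+K_2r$ be a nominal control, where $r$ is bounded and continuous and $A_{\rm n}\triangleq A-BK_1$ is Hurwitz. With $B_{\rm n}\triangleq BK_2$, the reference model is $\dot x_{\rm n}=A_{\rm n}x_{\rm n}+B_{\rm n}r$, $x_{\rm n}(0)=x_0$. The error is $e\triangleq x-x_{\rm n}$. Define the measured signal
$$\sigma(t)\triangleq B_{\rm i}\Big(x(t)-x_0-\int_0^t(A_{\rm n}x+B_{\rm n}r)\,{\rm d}t'\Big).$$
The standard fixed-gain law of [2], [3] is $-\alpha\sigma$. From (1), $\dot\sigma=v+d-u_{\rm n}$ and $\dot e=A_{\rm n}e+B\dot\sigma$. Integration by parts gives
$$\|e\|_t\le c_{\rm e}\|\sigma\|_t,\qquad c_{\rm e}\triangleq|B|+\int_0^\infty|A_{\rm n}{\rm e}^{A_{\rm n}t}B|\,{\rm d}t. \tag{2}$$

A *digital controller* holds $u$ constant on each interval $[k\Delta,(k+1)\Delta)$. The held value is an arbitrary function of $k$ and of $x$ and $r$ on $[0,k\Delta]$. No linearity, continuity, or bound on memory is assumed.

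For the following definitions, take $r\equiv0$ and $x_0=0$, so that $e=x$.

- A loop has *gain* $\gamma$ if there is a constant $\beta$ such that $\|x\|\le\gamma\|d\|+\beta$ for all bounded $d$. A *nominal gain* is a gain of the loop with ideal actuators.
- A controller has *margins* $(\kappa,\tau)$ if $x$ and $u$ are bounded for every bounded $d$ and all actuators in $\mathcal A(\kappa,\tau)$.
- $\gamma^\star(\kappa,\tau,\Delta)$ is the infimum of the nominal gains of digital controllers with margins $(\kappa,\tau)$.

The offset $\beta$ admits controllers that use dither or an initial identification experiment.

Throughout, $1\le\kappa\le4$ and $0<\Delta\le\tau$, and $\Gamma>0$ is defined by
$$\frac{\Gamma}{\tau}-\frac{\Delta}{\Gamma}=\kappa-2. \tag{3}$$
The left side increases with $\Gamma$. Evaluating it at $\Delta/2$ and $3\tau$ shows that $\Delta/2<\Gamma<3\tau$.

Two elementary bounds will serve as benchmarks.

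**Lemma 1.** (a) Let every actuator be $\delta_h$, with $|A|(h+\Delta)\le1$. Every digital controller, even one that knows $h$, has gain at least $(h+\Delta)/(2|B_{\rm i}|)$.

(b) Let $m=1$ and $|A|\tau\le1$. A proper continuous-time LTI controller that is exponentially stabilizing for all delays in $[0,\tau]$ has nominal gain at least $\tau/(15|B_{\rm i}|)$.

*Proof.* (a) Put $t_1=h+\Delta$. On $[0,t_1)$, the signal $v$ does not depend on $d$. The difference $\tilde x$ of the responses to $d\equiv\pm Z\mathbf e_1$ therefore satisfies
$$2Zt_1\mathbf e_1=B_{\rm i}\Big(\tilde x(t_1)-A\int_0^{t_1}\tilde x\,{\rm d}t\Big).$$
Hence $2Zt_1\le4|B_{\rm i}|(\gamma Z+\beta)$. Let $Z\to\infty$.

(b) The loop transfer function $\mathcal L$ cannot have modulus one at a frequency $\omega\ge2\pi/\tau$, since some delay in $[0,\tau]$ would then give a closed-loop pole at $\imath\omega$. Because $\mathcal L$ is strictly proper, $|\mathcal L|<1$ at $\omega=2\pi/\tau$. The transfer function from $d$ to $B_{\rm i}(\dot x-Ax)$ is $1/(1+\mathcal L)$. A large sinusoid at this frequency thus gives $\gamma|B_{\rm i}|(2\pi/\tau+|A|)\ge1/2$. ∎

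**Remark 1.** The controller of [3] is LTI. By Lemma 1(b), in the single-input case no choice of its filter, of any order, makes the gain smaller than a fixed multiple of the delay margin $\tau\le1/|A|$.

## III. A Probing Approach to Symbiotic Control

We keep the three-part structure $u=u_{\rm nh}+u_{\rm f}+u_{\rm a}$. Here $u_{\rm nh}$ is the sampled and held nominal control, $u_{\rm f}$ is a saturated fixed-gain law, and $u_{\rm a}$ is a learning signal. Then
$$\dot\sigma=\mu*(u_{\rm f}+u_{\rm a})+w,\qquad w\triangleq d+\mu*u_{\rm nh}-u_{\rm n}. \tag{4}$$

Each channel runs its own copy of the algorithm below, so we consider one channel. Put $y_k\triangleq\sigma(k\Delta)/\Delta$, and let $u_k=u_{{\rm f},k}+u_{{\rm a},k}$ be the held value of $u_{\rm f}+u_{\rm a}$. Averaging (4) over a hold interval gives
$$y_{k+1}=y_k+\sum_{j\ge0}a_ju_{k-j}+w_k,\qquad y_0=0, \tag{5}$$
where $w_k$ is the average of $w$ and
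$$a_j\triangleq\int(1-|t/\Delta-j|)_+\,\mu({\rm d}t)\ge0 .$$
The sum $g\triangleq\sum_j a_j$ is the actuator gain.

The algorithm has two parameters, an integer $N>1120$ and a number $H\in[3,\infty]$. It proceeds in *stages* $i=1,2,\dots$, and it maintains a *level* $P$ and a *saturation limit* $q$. If $i=\sum_\nu i_\nu2^\nu$ is the binary expansion of $i$, stage $i$ uses the frequency
$$\theta_i\triangleq\frac14+\sum_{\nu\ge0}i_\nu8^{-\nu-2}\in\Big[\frac14,\frac14+\frac1{56}\Big].$$
This is a variant of van der Corput's digit reversal.

A *test of scale* $\ell$ started at time $k_0$ occupies the window $k_0<k\le k_0+4\ell N$. The window consists of $N$ *symbols* of length $4\ell$. Write $k=k_0+1+4\ell\nu+\xi$ with $0\le\nu<N$ and $0\le\xi<4\ell$. On the four successive quarters of a symbol, let $\psi(\xi)$ take the values $1,1,-1,-1$, and let $\chi(\xi)$ take the values $0,1,0,-1$. The *probe*, the *weights*, and the *score* of the test are
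$$p_k=P\cos(2\pi\theta_i\nu)\psi(\xi),\qquad c_k=\frac{\cos(2\pi\theta_i\nu)\chi(\xi)}{2\ell S},\qquad Y=\frac1P\sum_kc_ky_k,$$
where
$$S\triangleq\sum_{\nu=0}^{N-1}\cos^2(2\pi\theta_i\nu)\ge\frac N2-\frac1{2|\sin2\pi\theta_i|}\ge\frac N4 .$$

Initially, $P=q=p_0=0$ and $\ell=1$. At each time $k$, the following steps are performed in order.

1. If $|y_k|>100P$, start the next stage. Abort any running test, set $P\leftarrow|y_k|$, and then set $q\leftarrow\max\{q,P/H\}$ and $\ell\leftarrow1$.
2. If the window of a running test ends at $k$, the test is *completed*. It *passes* if $Y\ge1-600/N$, in which case set $q\leftarrow P/(N\ell)$. Whether or not it passes, then set $\ell\leftarrow8\ell$.
3. If no test is running and $P/(N\ell)>q$, start a test of scale $\ell$.
4. Take $p_{k+1}$ from the running test, or set $p_{k+1}=0$ if there is none. Apply
$$u_{{\rm f},k}=-q\operatorname{sat}(y_k/P),\qquad u_{{\rm a},k}=p_{k+1}-p_k. \tag{6}$$
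Here $\operatorname{sat}$ clips to $[-1,1]$, and $u_{{\rm f},k}=0$ while $P=0$.

**Remark 2.** When it is not saturated, $u_{\rm f}$ is the sampled fixed-gain law with $\alpha=q/(P\Delta)$. The learning signal estimates neither the disturbance nor the actuator. It finds out how large $\alpha$ may safely be.

Both $P$ and $q$ are nondecreasing, and $q\le P$. At most one test passes in each stage, because step 3 does not fire again after a pass. We split
$$y=z+a*p,\qquad z_{k+1}-z_k=\sum_ja_ju_{{\rm f},k-j}+w_k. \tag{7}$$

We first show that delayed copies of earlier probes barely affect a score.

**Lemma 2.** Consider a completed test with level $P$, and let $p^{\rm old}$ be the part of $p$ produced by all earlier tests. For every integer $j$,
$$\Big|\sum_kc_kp^{\rm old}_{k-j}\Big|\le\frac{125P}{N}.$$

*Proof.* Let the current test have stage $i$ and scale $\ell$. Fix an earlier test, completed or aborted, with stage $i'$, scale $\ell'$, and level $P'$. Put $\rho=i-i'$, so that $P'\le100^{-\rho}P$.

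Let $f$ be the sequence ${\rm e}^{2\pi\imath\theta_i\nu}\chi(\xi)$, extended to all $\nu\in\mathbb Z$. Let $f'$ be the corresponding sequence for the earlier test, with $\psi$ in place of $\chi$, delayed by $j$. The earlier test contributes
$$\frac{P'}{2\ell S}\sum_{k\in I}\operatorname{Re}f_k\operatorname{Re}f'_k$$
for some interval $I$. It suffices to bound the sums of $ff'$ and $f\overline{f'}$ over $I$.

Put $T=4\max\{\ell,\ell'\}$ and $\ell_-=\min\{\ell,\ell'\}$. On an interval of length at most $T$, the factor with the larger scale has at most five constant pieces. The other factor sums to zero over each symbol, so its sum over any interval has modulus at most $4\ell_-$. Either product therefore has a sum of modulus at most $20\ell_-$ over such an interval.

A shift by $T$ multiplies the product by ${\rm e}^{2\pi\imath\vartheta}$, where
$$\vartheta=\frac{T}{4\ell}\theta_i\pm\frac{T}{4\ell'}\theta_{i'}.$$
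Let $\langle\vartheta\rangle$ be the distance from $\vartheta$ to the integers. Summing a geometric series bounds the sum over $I$ by
$$20\ell_-\big(1+1/|\sin\pi\vartheta|\big)\le20\ell_-/\langle\vartheta\rangle.$$
The contribution of the earlier test is thus at most
$$\frac{40P'}{N}\cdot\frac{\ell_-}{\ell\,\langle\vartheta\rangle}. \tag{8}$$

Next we bound $\langle\vartheta\rangle$ from below. Multiplying any $\theta_i$ by a positive power of $8$ gives a number whose fractional part lies in $[0,1/7]$. Hence $\langle\vartheta\rangle\ge1/4-1/7>1/10$ when $\ell\ne\ell'$.

When $\ell=\ell'$, we have $\rho\ge1$ and $\langle\theta_i+\theta_{i'}\rangle\ge13/28$. Let $\nu$ be the lowest binary position at which $i$ and $i'$ differ. Then $2^\nu$ divides $\rho$, so
$$\frac1{56}\ge|\theta_i-\theta_{i'}|\ge\frac67\,8^{-\nu-2}\ge\frac1{75\rho^3}.$$

Finally we add the contributions. Within one stage, the ratios $\ell'/\ell$ with $\ell'<\ell$ sum to at most $1/7$. Tests with $\ell'\ge\ell$ occur only in earlier stages, and at most two from each stage can meet the current window after the delay $j$. Indeed, if three did, the middle one would be completed, have length at least $4\ell N$, and lie strictly inside a window of length $4\ell N$. By (8), the total is at most
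$$\frac{40P}{N}\Big[\frac{10}7+\sum_{\rho\ge1}100^{-\rho}\Big(\frac{10}7+150\rho^3\Big)\Big]\le\frac{125P}N.\qquad∎$$

For the next two lemmas, assume that there are a number $D$ and an integer $L$ such that
$$|w_k|\le D\ \text{ for all }k,\qquad 1\le g\le\kappa,\qquad \sum_{j\ge L}a_j\le\frac1N,\qquad 1\le L\le H. \tag{9}$$
The algorithm knows neither $D$ nor $L$. Let $M_j\triangleq a_0+\dots+a_j$.

**Lemma 3.** Assume (9), and consider a completed test with $P/(N\ell)\ge D$.

(a) If $\ell\ge L$, the test passes.

(b) If the test passes, then $M_{4\ell N-1}\ge1-1120/N$.

*Proof.* Let $p^{\rm cur}$ be the probe of this test, and put $R_j=P^{-1}\sum_kc_kp^{\rm cur}_{k-j}$. The shapes of $\psi$ and $\chi$ give $R_j=1$ for $0\le j\le\ell$. Also $R_j=0$ for $j\ge4\ell N$. For each of the $2\ell$ offsets with $\chi(\xi)\neq0$, the Cauchy–Schwarz inequality bounds the sum of the products of cosines by $S$. Hence $|R_j|\le1$ for all $j$.

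During the test, $q<P/(N\ell)$, so the increments of $z$ are at most $4q+D\le5P/(N\ell)$ in modulus. In each symbol, $\sum\chi z$ consists of $\ell$ differences of values of $z$ taken $2\ell$ steps apart. Therefore
$$\Big|\sum_kc_kz_k\Big|\le\frac{N\cdot2\ell^2}{2\ell S}\cdot\frac{5P}{N\ell}\le\frac{20P}N.$$
Together with (7), Lemma 2, and $g\le4$, this gives
$$\Big|Y-\sum_ja_jR_j\Big|\le\frac{520}N.$$
If $\ell\ge L$, then $\sum_j a_jR_j\ge g-2/N\ge1-2/N$, which proves (a). Since the $a_j$ are nonnegative, $\sum_j a_jR_j\le M_{4\ell N-1}$, which proves (b). ∎

A disturbance can still fake a pass when $P/(N\ell)<D$. The resulting saturation limit is then smaller than $D$, which turns out to be harmless.

**Lemma 4.** Assume (9). Suppose either that
$$\kappa-2+\frac{2240}N\le\frac NH, \tag{10}$$
or that $a$ is supported on at most two adjacent indices. Then, for all $k$,
$$|y_k|\le11300P^\star,\qquad|u_k|\le339P^\star,\qquad P^\star\triangleq D\min\{40NL,\,4H\}.$$

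*Proof.* If $D=0$, all signals vanish. Let $D>0$. The main claim is that a stage with level $P\ge P^\star$ never ends. Fix such a stage, and note that $4DL\le P$.

*Step 1: the saturation limit is never too large.* We show that throughout the stage
$$V\triangleq q\sum_{j<L}(g-2M_j)_+\le17P. \tag{11}$$
The current value of $q$ was set at some level $P'\le P$. If $q=P'/H$, then $V\le4qL\le4P$. If $q<D$, then $V\le4DL\le P$.

In the remaining case, $q=P'/(N\ell)\ge D$ was set by a passed test, and Lemma 3(b) applies. Let $j\ge4\ell N$. Under (10),
$$g-2M_j\le\kappa-2+2240/N\le N/H.$$
Under the support assumption, $M_{4\ell N-1}>0$ forces $M_j=g$, so $g-2M_j<0$. In both cases,
$$V\le q(16\ell N+LN/H)\le17P.$$

*Step 2: the saturation limit soon becomes large enough.* We show that $q\ge4D$ except during an initial part of the stage whose length $T_0$ satisfies $DT_0\le P$.

If $P\ge4DH$, this holds with $T_0=0$, because $q\ge P/H$. Otherwise $P\ge40NLD$. Let $\ell^\star$ be the power of $8$ in $[L,8L)$. Every scale $\ell\le\ell^\star$ satisfies $P/(N\ell)>5D$. Thus tests follow one another without pause while $q<4D$, and a pass at any of these scales makes $q>5D$. By Lemma 3(a), the test of scale $\ell^\star$ passes if it is completed. Hence $T_0\le\frac87\cdot4N\ell^\star<37NL$.

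*Step 3: the stage does not end.* The stage splits into at most two intervals $[k',k'')$ on which $q$ is constant. On each of them, including its right endpoint, $|(a*p)_k|\le4P$. We claim that
$$|z_k|\le\max\{|z_{k'}|,10P\}+19P,\qquad k'\le k\le k''. \tag{12}$$

Suppose that $z_k>5P$. Let $k_*\ge k'$ be the earliest time such that $z>5P$ on all of $[k_*,k]$. Increments of $z$ are at most $4q+D\le5P$, so $z_{k_*}\le\max\{z_{k'},10P\}$. On $[k_*,k)$ we have $y>P$, and hence $u_{\rm f}=-q$. All earlier values of $u_{\rm f}$ have modulus at most $q$. By (7), for $0\le j<k-k_*$,
$$z_{k_*+j+1}-z_{k_*+j}\le q(g-2M_j)+D.$$
By (11), the terms with $j<L$ add up to at most $V+DL\le18P$. For $j\ge L$ we have $g-2M_j\le-g+2/N\le-1/4$. These terms are nonpositive if $q\ge4D$, and otherwise they add up to at most $DT_0\le P$. The case $z_k<-5P$ is symmetric, so (12) holds.

At the start of the stage, $|y|=P$ and hence $|z|\le5P$. Applying (12) twice gives $|z|\le48P$ and $|y|\le52P$, including at the time when the stage would end. Ending it requires $|y|>100P$, so it does not end.

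*Step 4: conclusion.* The first stage has level at most $D\le P^\star$. Every later stage follows a stage that ended, whose level $P'$ is therefore below $P^\star$. Up to that time $|u|\le3P'$, so by (5) the new level is at most
$$100P'+12P'+D\le113P^\star.$$
At all times, $|y_k|\le100P$ and $|u_k|\le3P$ for the current level $P$. The stated bounds follow. ∎

We now return to system (1). In the next theorem, $\tau=\infty$ is allowed when $\kappa<2$, with $\Gamma=\Delta/(2-\kappa)$. Put $\bar u\triangleq\|K_2r-K_1x_{\rm n}\|$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Apply the algorithm in every channel, in either of two settings.

(a) $N=\lceil2240\,\Gamma/\Delta\rceil$ and $H=3\tau/\Delta$. Every actuator is monotone, has gain in $[1,\kappa]$, and has mass at most $1/N$ on $(h,\infty)$, for some finite $h\in[0,\tau]$. Set
$$G\triangleq C_0c_{\rm e}\min\{\Gamma(1+h/\Delta),\,\tau\}.$$

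(b) $N=2240$ and $H=\infty$. Every actuator is a pure delay of length at most $h$ with gain in $[1,4]$. Set $G\triangleq C_0c_{\rm e}(h+\Delta)$.

Suppose that $|d(t)|\le\bar d+\lambda\|e\|_t$ for some $\bar d,\lambda\ge0$, and that $G(\lambda+5|K_1|)\le1/2$. Then $x$ and $u$ are bounded, and
$$\|e\|\le2G(\bar d+5\bar u). \tag{13}$$
The controller does not depend on $h$, $\bar d$, or $\lambda$.

*Proof.* Let $L=\lceil h/\Delta\rceil+1$. Then $\sum_{j\ge L}a_j\le1/N$, $L\le H$, and $L\le2(1+h/\Delta)$.

In setting (a), $\Gamma>\Delta/2$ gives $1120<N\le2242\,\Gamma/\Delta$. Moreover, (3) gives
$$\kappa-2+2240/N\le\kappa-2+\Delta/\Gamma=\Gamma/\tau\le N/H,$$
which is (10). In setting (b), $a$ is supported on at most two adjacent indices. Lemma 4 therefore applies in both settings.

Fix $t$. Since the algorithm is causal, we may replace $w$ in (4) by zero after time $t$ and take $D=\|w\|_t$. Between samples, (4) and Lemma 4 give
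$$|\sigma|\le\Delta(11300P^\star+4\cdot339P^\star+D)\le12700\,\Delta P^\star.$$
By (2) and the bounds on $N$ and $L$, it follows that $\|e\|_t\le G\|w\|_t$ with $C_0=3\times10^9$. On the other hand,
$$\|w\|_t\le\|d\|_t+5\|u_{\rm n}\|_t\le\bar d+5\bar u+(\lambda+5|K_1|)\|e\|_t.$$
These two inequalities yield (13). Hence $x$ and $w$ are bounded, and Lemma 4 shows that $u$ is bounded. ∎

**Remark 3.** Take $\kappa<2$ and $\tau=\infty$. Then $G=C_0c_{\rm e}(h+\Delta)/(2-\kappa)$. By Lemma 1(a), this is the optimal worst-case order in $h+\Delta$, even for controllers that are told the lag. One controller attains it at all lags allowed by the small-gain condition of Theorem 1. If $A$ is Hurwitz, $K_1=0$, and $\lambda=0$, that condition holds at every lag.

**Remark 4.** The proof of Lemma 4 uses $g\ge1$ only through Lemma 3(a). Elsewhere $g\ge1/2$ suffices. For finite $\tau$, Theorem 1(a) therefore also covers gains in $[1/2,\kappa]$, with $G=C_0c_{\rm e}\tau$. A downward gain margin of 6 dB has no additional nominal cost.

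## IV. A Performance Limit for All Causal Controllers

The converse uses an actuator with one instantaneous path and one delayed path. Let $0<\epsilon\le1/20$, and let $\phi$ be the triangular probability density with center $1$ and half-width $\sqrt\epsilon$. Its Laplace transform satisfies
$$\hat\phi(\imath\omega)={\rm e}^{-\imath\omega}F(\omega),\qquad F(\omega)=\Phi(\epsilon\omega^2/4),\qquad\Phi(X)\triangleq\frac{\sin^2\sqrt X}{X}.$$
The Taylor series of $\Phi$ gives $\Phi(X)\ge1-X/3$ and $\Phi'(X)\le-1/5$ on $[0,1]$. Also $\Phi(X)\le\Phi(1)$ for $X\ge1$. Define
$$b\triangleq1/F(2\pi)\in(1,1+4\epsilon],\qquad Q(s)\triangleq1+b\hat\phi(s).$$

We use the Carlson–Beurling inequality [19, Chapter 1]. It states that if $\mathcal M$ and $\mathcal M'$ belong to $L^2(\mathbb R)$, then $\mathcal M$ is the Fourier transform of a function whose $L^1$ norm is at most an absolute constant times $(\|\mathcal M\|_{L^2}\|\mathcal M'\|_{L^2})^{1/2}$.

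**Lemma 5.** The function $Q$ has no zero on the imaginary axis and has a zero $s_0$ with $\operatorname{Re}s_0>0$. Moreover, $b\hat\phi/Q$ is the Fourier transform of a function $f$ on $\mathbb R$ with
$$\|f\|_{L^1},\ \|\dot f\|_{L^1}\le C_1/\epsilon,$$
where $C_1$ is an absolute constant.

*Proof.* In this proof, $c$ and $C$ denote positive absolute constants. Taking the real part of ${\rm e}^{\imath\omega/2}Q(\imath\omega)$ gives $|Q(\imath\omega)|\ge|\cos(\omega/2)|$. Since $\epsilon\pi^2\le1/2$, the properties of $\Phi$ also give
$$|Q(\imath\omega)|\ge|1-bF(\omega)|\ge\tfrac15\min\big\{\tfrac12,\ \tfrac\epsilon4|\omega^2-4\pi^2|\big\}.$$
When $\big||\omega|-2\pi\big|\le\pi/2$, the first bound is at least $1/\sqrt2$. At other frequencies, $|\omega^2-4\pi^2|\ge c(1+\omega^2)$. Therefore
$$|Q(\imath\omega)|\ge c\big(\min\{1,\epsilon(1+\omega^2)\}+|\cos(\omega/2)|\big). \tag{14}$$

The function $Q$ is entire and tends to $1$ at infinity in the closed right half-plane. We have $bF(\omega)>1$ exactly when $|\omega|<2\pi$. Thus $Q(\imath\omega)$ meets the negative real axis only at $\omega=\pm\pi$. At both points, its imaginary part $-bF(\omega)\sin\omega$ changes from negative to positive. By the argument principle, $Q$ has two zeros in the open right half-plane.

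Now let $\mathcal M(\omega)$ be either $b\hat\phi/Q$ or $\imath\omega b\hat\phi/Q$. Use a smooth dyadic partition of unity to write $\mathcal M=\sum_\Omega\mathcal M_\Omega$, $\Omega=1,2,4,\dots$. Here $\mathcal M_1$ is supported in $|\omega|\le2$, and the other terms are supported in $\Omega/2\le|\omega|\le2\Omega$. Put
$$E=\min\{1,\epsilon\Omega^2\},\qquad J=\frac{\Omega}{1+\epsilon\Omega^2}.$$
Since $|F|+|F'|\le C/(1+\epsilon\omega^2)$ and $|Q|\le3$, (14) gives
$$|\mathcal M_\Omega|\le\frac{CJ}{E+|\cos(\omega/2)|},\qquad|\mathcal M_\Omega'|\le\frac{CJ}{(E+|\cos(\omega/2)|)^2}.$$
Integration over $|\omega|\le2\Omega$ yields
$$\|\mathcal M_\Omega\|_{L^2}^2\le CJ^2\Omega/E,\qquad\|\mathcal M'_\Omega\|_{L^2}^2\le CJ^2\Omega/E^3.$$
By the Carlson–Beurling inequality and $E(1+\epsilon\Omega^2)\ge\epsilon\Omega^2$, the inverse transform of $\mathcal M_\Omega$ has $L^1$ norm at most
$$CJ\Omega^{1/2}/E\le C\Omega^{-1/2}/\epsilon.$$
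Summing over $\Omega$ proves both estimates. ∎

The kernel $f$ is noncausal, and the proof of the converse exploits this.

**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds for finite $\tau$ with $|A|\tau\le1$. Every digital controller with margins $(\kappa,\tau)$ and nominal gain $\gamma$ satisfies
$$\gamma|B_{\rm i}|\ge c_0\Gamma.$$
If $\kappa>2$, the bound $\gamma|B_{\rm i}|\ge c_0(\kappa-2)\tau$ also holds for deterministic causal controllers without a hold, provided that the closed loops have unique solutions.

*Proof.* Put $\bar\gamma=\gamma|B_{\rm i}|$ and fix $\epsilon\in(0,1/20]$. Rescale time by setting $\phi_\tau(t)=(2/\tau)\phi(2t/\tau)$, and define $f_\tau$ in the same way. In every channel, use the actuator
$$\mu=g_0(\delta_0+b\phi_\tau),\qquad g_0\triangleq\min\{1,\kappa/(1+b)\}.$$
It belongs to $\mathcal A(\kappa,\tau)$, and
$$1/g_0\le2.2,\qquad 0\le1/g_0-1\le(2-\kappa+4\epsilon)_+.$$
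By Lemma 5, $(\delta_0-f_\tau)*\mu=g_0\delta_0$.

For $Z>0$, define $\eta(t)=Z\operatorname{Re}({\rm e}^{2s_0t/\tau})\mathbf e_1$ for $t<0$, and $\eta(t)=0$ for $t\ge0$. Then $\|\eta\|=Z$. Since $Q(s_0)=0$, the bounded signal $d=\mu*\eta$ vanishes for $t<0$, so it is an admissible disturbance. By the margin assumption, the resulting $x$ and $u$ are bounded. Define on all of $\mathbb R$
$$\zeta\triangleq B_{\rm i}(\dot x-Ax)=\mu*(u+\eta),\qquad\tilde d\triangleq\zeta-u.$$

We have $\dot x=Ax+B(u+\tilde d)$. Thus $(x,u)$ is also the response of the loop with ideal actuators to the bounded disturbance $\tilde d$. Because $\tilde d$ and $\eta$ live on opposite half-lines,
$$W\triangleq\|\tilde d-\eta\|=\max\{\|\tilde d\|,Z\},\qquad\|x\|\le\gamma W+\beta. \tag{15}$$

All signals are bounded, so we may convolve $\zeta=\mu*(u+\eta)$ with $\delta_0-f_\tau$. This gives $u+\eta=(\zeta-f_\tau*\zeta)/g_0$, and hence
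$$\tilde d-\eta=(1-1/g_0)\zeta+(f_\tau*\zeta)/g_0. \tag{16}$$
The state is bounded and Lipschitz on $\mathbb R$, so $f_\tau*\dot x=\dot f_\tau*x$. Lemma 5 now gives
$$\frac{\|f_\tau*\zeta\|}{g_0}\le\frac{2.2\,C_1}{\epsilon}\Big(\frac2\tau+|A|\Big)|B_{\rm i}|\,\|x\|\le\frac{C_2}{\epsilon\tau}|B_{\rm i}|\,\|x\|, \tag{17}$$
where $C_2=7C_1$.

On each hold interval, $u$ equals the average of $\zeta-\tilde d$. The average of $\zeta$ has norm at most $(2/\Delta+|A|)|B_{\rm i}|\,\|x\|$. Therefore
$$\|\zeta\|\le\|u\|+\|\tilde d\|\le3|B_{\rm i}|\,\|x\|/\Delta+2W.$$
Substitute this bound, (15), and (17) into (16), divide by $W$, and let $Z\to\infty$. Lemma 1(a) with $h=0$ gives $\bar\gamma\ge\Delta/2$, so $3\bar\gamma/\Delta+2\le7\bar\gamma/\Delta$. We obtain
$$1\le(2-\kappa+4\epsilon)_+\frac{7\bar\gamma}{\Delta}+\frac{C_2\bar\gamma}{\epsilon\tau}\qquad\text{for all }\epsilon\in(0,1/20]. \tag{18}$$

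Let $C_3=\max\{120C_2,14\}$. If $2C_2\bar\gamma/\tau>1/20$, then $C_3\bar\gamma>3\tau>\Gamma$. Otherwise take $\epsilon=2C_2\bar\gamma/\tau$ in (18). This gives
$$\kappa-2\le\frac{8C_2\bar\gamma}{\tau}-\frac{\Delta}{14\bar\gamma}\le\frac{C_3\bar\gamma}{\tau}-\frac{\Delta}{C_3\bar\gamma}.$$
By (3), again $C_3\bar\gamma\ge\Gamma$.

Finally, let $\kappa>2$ and take $\epsilon=(\kappa-2)/40$. Then $g_0=1$, so the first term on the right of (16) vanishes and the hold is not needed. From (15)–(17), $\bar\gamma\ge\epsilon\tau/C_2$. Both assertions hold with $c_0=1/C_3$. ∎

Combining the two theorems gives the main result.

**Theorem 3.** Let $(A,B)$ be stabilizable, with $B$ of full column rank. There are positive constants $c$, $C$, and $\tau_0$, depending only on $(A,B)$, such that
$$c\,\Gamma\le\gamma^\star(\kappa,\tau,\Delta)\le C\,\Gamma,\qquad\Gamma=\frac{(\kappa-2)\tau+\sqrt{(\kappa-2)^2\tau^2+4\Delta\tau}}2,$$
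for all $1\le\kappa\le4$ and $0<\Delta\le\tau\le\tau_0$. In particular, for fixed $\kappa$ and $\tau$ in these ranges, $\gamma^\star\to0$ as $\Delta\to0$ if and only if $\kappa\le2$.

*Proof.* Fix a stabilizing $K_1$. Choose a finite $\tau_0$ such that $|A|\tau_0\le1$ and $10C_0c_{\rm e}|K_1|\tau_0\le1$. The lower bound is Theorem 2.

For the upper bound, apply Theorem 1(a) with $\lambda=0$ and $\bar u=0$. Taking $h=\tau$ shows that the controller has margins $(\kappa,\tau)$. Taking $h=0$ shows that the same controller has nominal gain $2C_0c_{\rm e}\Gamma$, with $\beta=0$. The last assertion follows because $\Gamma\to(\kappa-2)_+\tau$ as $\Delta\to0$. ∎

**Remark 5.** The lower bound permits an arbitrary offset and asks only for boundedness under imperfect actuators. The controller that attains it has no offset and has gain $O(\tau)$ uniformly over $\mathcal A(\kappa,\tau)$. These stronger requirements therefore leave the order of the optimum unchanged.

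## V. Illustrative Examples

The first example shows how abrupt the transition is. The table lists $\Gamma/\tau$, computed from (3). Up to the constants in Theorem 3, this is the optimal nominal gain per unit of lag margin.

| $\Delta/\tau$ | $\kappa=1.5$ | $\kappa=1.9$ | $\kappa=2$ | $\kappa=2.1$ | $\kappa=3$ |
|---|---|---|---|---|---|
| $10^{-2}$ | $1.9\times10^{-2}$ | $6.2\times10^{-2}$ | $10^{-1}$ | $0.16$ | $1.0$ |
| $10^{-4}$ | $2.0\times10^{-4}$ | $9.9\times10^{-4}$ | $10^{-2}$ | $0.10$ | $1.0$ |
| $10^{-6}$ | $2.0\times10^{-6}$ | $1.0\times10^{-5}$ | $10^{-3}$ | $0.10$ | $1.0$ |

Between the last two rows, sampling becomes a hundred times faster. This reduces $\Gamma$ about a hundredfold at $\kappa=1.9$, tenfold at $\kappa=2$, and hardly at all at $\kappa=2.1$.

The second example is the double integrator of [3], with $K_1=[0.16,\ 0.57]$. Let the actuator have transfer function $g{\rm e}^{-h_0s}/(T_{\rm a}s+1)$, where $g\in[1,3/2]$, $h_0$, and $T_{\rm a}$ are unknown. Take $\kappa=3/2$ and $\tau=\infty$, so that $\Gamma=2\Delta$ and $N=4480$. Since $1.5\,{\rm e}^{-9}<1/4480$, Theorem 1(a) applies with $h=h_0+9T_{\rm a}$. It gives (13) with
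$$G=2C_0c_{\rm e}(\Delta+h_0+9T_{\rm a}),$$
whenever $G(\lambda+3.65)\le1/2$. The error bound follows the lag that is actually present. For an LTI design, Lemma 1(b) ties it to the largest delay that must be tolerated.

## VI. Conclusion

For linear systems with measured state, matched disturbances, and monotone time-invariant actuators, we determined the order of the best nominal peak gain compatible with a gain margin $\kappa\le4$ and a small lag margin $\tau$. The optimum is taken over all deterministic digital controllers. Below 6 dB, learning the fixed-gain parameter removes the tradeoff observed in [3]. At 6 dB a square-root law holds, and above it the tradeoff binds every deterministic causal controller.

The construction settles what is achievable, but it is not yet a practical design. Its constants are very large, its probes require large inputs, and it guarantees an error bound rather than convergence to zero. Smaller constants, measurement noise, time-varying actuators, and the corresponding law for the quadratic cost of [3] are left open.
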